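\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\def\eps{\varepsilon}
\def\SetN{\mathbb{N}}
\def\E{\mathbb{E}}
\def\J{\mathcal{J}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\claim}[2]{\medskip\noindent\emph{Claim #1: #2}}

\title{Maximally Oscillating Ergodic Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the sequences in three classical ergodic theorems can cross an interval.
For the ratio averages of an arbitrary positive $L^1$ contraction, we find the best possible bound on the probability of $k$ crossings, for every $k$ and every interval. It exceeds Dubins' martingale bound by a factor smaller than $e$.
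For the Shannon--McMillan--Breiman theorem we find the exact exponential rate.
For Kingman's subadditive theorem we show that the inequalities of Doob and Dubins fail by precisely one logarithmic factor. Nevertheless, subadditive averages with a finite limit have finite $r$-variation for every $r>2$.
As an application, we bound the number of decisive mind changes of minimum description length model selection, uniformly over all stationary sources.
\end{abstract}

\section{Introduction}

Martingales and ergodic averages can converge arbitrarily slowly. What can be bounded universally is the number of their oscillations. For nonnegative martingales the best bounds are known. Doob's inequality~\cite{Doob} limits the expected number of upcrossings of $[a,b]$ to $a/(b-a)$, and Dubins' inequality~\cite{Dubins} limits the probability of $k$ upcrossings to $(a/b)^k$. Leike and Hutter~\cite{LH} construct martingales that attain both bounds, and relate such oscillations to the mind changes of Bayesian and minimum description length (MDL) learners. But frequencies, code lengths per symbol, and maximized likelihoods of a stationary data stream are not martingales. Their convergence comes from ergodic theorems. How much can they oscillate?

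For Birkhoff's theorem the answer is the same as for martingales. Bishop~\cite{Bishop} proved the analogue of Doob's inequality, and Ivanov~\cite{Ivanov} proved the analogue of Dubins'; see also Kalikow and Weiss~\cite{KW}. L\'epingle's variation inequality~\cite{Lepingle} was transferred by Bourgain~\cite{Bourgain} and by Jones, Kaufman, Rosenblatt, and Wierdl~\cite{JKRW}.

Less is known about the three main generalizations of Birkhoff's theorem. Bishop's inequality covers the Chacon--Ornstein theorem~\cite{CO}, but it gives a tail of order $1/k$, and we know of no earlier exponential bound in this generality. Upcrossings of subadditive processes were studied by Krawczak~\cite{Krawczak}. The work closest to ours is that of Hochman~\cite{Hochman}, who proved universal exponential tails for the Shannon--McMillan--Breiman theorem and, under a boundedness assumption, for Kingman's theorem~\cite{Kingman}. His method does not identify the rates. We determine the rate in all three cases, in Kingman's case up to an absolute constant. The three answers are different.

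In Section~\ref{sec:ratio} we treat the Chacon--Ornstein theorem, which includes the ergodic theorem for Markov operators. Dubins' inequality is false here, but it holds in the increasing convex order. With $\kappa:=a/(b-a)$ and $m:=\lceil\kappa\rceil$, the best bound on the probability of $k\geq m$ downcrossings is exactly
\[
\frac{\kappa}{m}\Big(\frac ab\Big)^{k-m}.
\]

In Section~\ref{sec:smb} we apply this to the code length per symbol of a stationary source over an alphabet $\Sigma$. The largest possible probability of $k$ upcrossings is
\[
\Big(\frac{\ln|\Sigma|-b}{\ln|\Sigma|-a}\Big)^{k-O(\sqrt k)}.
\]

In Sections~\ref{sec:lower} and~\ref{sec:upper} we turn to subadditive processes whose one-step values are at most $M$. Let $K:=(M-a)/(b-a)$ be large. The martingale analogy predicts the tail $\exp(-\Theta(k/K))$. We show that the true worst case is
\[
\exp\Big(-\Theta\Big(\frac{k}{K\ln K}\Big)\Big).
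\]
The logarithm disappears when we count jumps of size $\eps$ at arbitrary levels: there are $O(\eps^{-2})$ of them, as for martingales. This gives what is, to our knowledge, the first variational form of Kingman's theorem.

MDL~\cite{Rissanen} can alternate between two models forever~\cite{PH,LH}. In Section~\ref{sec:mdl} we consider switches between two model classes with a margin of $\eps$ per symbol. Their expected number is $O(\eps^{-2})$ for every stationary source, whether or not it belongs to either class.

\section{Operators, Sources, and Subadditive Processes}

Throughout, $C$ is a positive constant that may change from line to line. It is absolute unless stated otherwise.

\begin{definition}[Ratio Averages]\label{def:ratio}
Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and let $T$ be a positive linear operator on $L^1(\mu)$ of norm at most $1$. For nonnegative $f,g\in L^1(\mu)$ with $\int g\,d\mu>0$, put
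\[
F_n:=\sum_{i<n}T^if,\qquad G_n:=\sum_{i<n}T^ig,\qquad R_n:=F_n/G_n .
\]
We study $(R_n)_{n\geq1}$ under the probability measure $P_g:=g\,d\mu/\int g\,d\mu$, with expectation $\E_g$.
\end{definition}

\begin{definition}[Code Length]
Let $\Sigma$ be a finite alphabet with $|\Sigma|\geq2$. A \emph{source} is a stationary probability measure $P$ on infinite strings $\xi=\xi_1\xi_2\ldots$ over $\Sigma$. We write $P(w)$ for the probability that $\xi$ begins with $w$. The \emph{code length} is $I_n:=-\ln P(\xi_{1:n})$.
\end{definition}

The Shannon--McMillan--Breiman theorem says that $I_n/n$ converges almost surely to the entropy rate if $P$ is ergodic~\cite{Shields}.

\begin{definition}[Subadditive Process]
Let $S$ be a measure-preserving map of a probability space. Real random variables $X(s,t)$, indexed by integers $0\leq s<t$, form a \emph{subadditive process} iff
\begin{enumerate}[(a)]
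\item $X(s+1,t+1)=X(s,t)\circ S$, and
\item $X(r,t)\leq X(r,s)+X(s,t)$ for all $r<s<t$.
\end{enumerate}
Its \emph{averages} are $A_n:=X(0,n)/n$.
\end{definition}

For $f\geq0$ put $f^*:=\sup_n\frac1n\sum_{i<n}f\circ S^i$. The maximal ergodic inequality states that $P[f^*>\Lambda]\leq\E[f]/\Lambda$.

\section{Crossings and Jumps}

Let $y=(y_n)$ be a real sequence and let $a<b$. An \emph{upcrossing} is a pair $u<v$ with $y_u\leq a$ and $y_v\geq b$. We write $U^y(a,b)$ for the supremum of all $k$ such that there are upcrossings $u_1<v_1<\dots<u_k<v_k$. The number $D^y(a,b)$ of \emph{downcrossings} is defined in the same way, with $y_u\geq b$ and $y_v\leq a$.

An \emph{$\eps$-jump} is a pair $u<v$ with $|y_v-y_u|\geq\eps$. We write $N^y_\eps$ for the supremum of all $k$ such that there are $\eps$-jumps $u_1<v_1\leq\dots\leq u_k<v_k$. The \emph{$r$-variation} is
\[
V_r^y:=\sup_{n_0<n_1<\dots}\Big(\sum_i|y_{n_{i+1}}-y_{n_i}|^r\Big)^{1/r}.
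\]

\begin{theorem}[Martingale inequalities~\cite{Doob,Dubins,Neveu}]\label{thm:classical}
\leavevmode
\begin{enumerate}[(a)]
\item \emph{(Doob.)} If $Y$ is a finite submartingale with last value $Y'$, then $\E[U^Y(a,b)]$ and $\E[D^Y(a,b)]$ are both at most $\E[(Y'-a)^+]/(b-a)$.
\item \emph{(Dubins.)} If $Z$ is a nonnegative supermartingale and $0<a<b$, then $P[U^Z(a,b)\geq k]\leq(a/b)^k$.
\item \emph{(Ville.)} If $Z$ is a nonnegative supermartingale, then $P[\sup_nZ_n\geq\Lambda]\leq\E[Z_0]/\Lambda$.
\end{enumerate}
\end{theorem}

\section{Oscillating Ratio Averages}\label{sec:ratio}

In this section $0<a<b$, $\kappa:=a/(b-a)$, and $D:=D^R(a,b)$.

\begin{theorem}[Dubins' inequality in convex order]\label{thm:convex}
For all $T,f,g$ as in Definition~\ref{def:ratio} and every integer $j\geq0$,
\[
\E_g[(D-j)^+]\leq\kappa\,(a/b)^j.
\]
\end{theorem}

The right side equals $\E[(\Gamma-j)^+]$ for the geometric variable with $P[\Gamma\geq k]=(a/b)^k$. Hence $\E_g[\varphi(D)]\leq\E[\varphi(\Gamma)]$ for every nondecreasing convex $\varphi$. The case $j=0$ is essentially Bishop's inequality, and the idea of maximizing over sequences of times is his. We add weights that grow geometrically towards the early times.

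\begin{proof}
Fix a horizon $N$. By monotone convergence we may let $D$ count only the downcrossings of $R_1,\dots,R_N$. Set $D:=0$ where $g=0$. Put $q:=b/a$, and for $l\geq1$ define
\[
w_l:=q^{\min\{l-1,j\}},\quad
s_{2l-1}(n):=w_l(aG_n-F_n),\quad
s_{2l}(n):=w_l(F_n-bG_n).
\]
Thus $s_{i+2}=qs_i$ for $i\leq2j$, and $s_{i+2}=s_i$ for $i>2j$.

A \emph{list} is a sequence of integers $N\geq n_1\geq\dots\geq n_m\geq1$ with $0\leq m\leq N+2$. Its \emph{value} is the function $\sum_{i\leq m}s_i(n_i)$. Let $\Phi$ be the pointwise maximum of the values of all lists. There are finitely many lists and one is empty, so $0\leq\Phi\in L^1(\mu)$.

\claim{1}{At every point, some optimal list has length at least $2D$.}
Take a longest optimal list, and suppose that its length is $m<2D$. Write the endpoints of $D$ downcrossings in decreasing order as $t_1>\dots>t_{2D}$. Then $s_i(t_i)\geq0$ for all $i$.

Put $n_0:=N$. If $n_m\geq t_{m+1}$, then appending $t_{m+1}$ gives a longer optimal list. So there is a least $p\in\{1,\dots,m\}$ with $n_p<t_{p+1}$, and it satisfies
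\[
n_{p-1}\geq t_p>t_{p+1}>n_p.
\]
Let $H_l:=\sum_{i=p}^ls_i(n_i)$, with $H_l:=0$ for $l<p$. We show by induction that $H_l\geq0$ for all $l\leq\min\{m,2j\}$.

Replacing $n_p$ by $t_p$ gives a list, so optimality yields $H_p\geq s_p(t_p)\geq0$. For $l\geq p+1$, insert $t_p,t_{p+1}$ in front of $n_p$ and delete $n_{l-1},n_l$. The entries $n_p,\dots,n_{l-2}$ move by two places, so their terms are multiplied by $q$. The entries after $n_l$ keep their places. Optimality gives
\[
H_l\geq s_p(t_p)+s_{p+1}(t_{p+1})+qH_{l-2}\geq0.
\]

Now insert $t_p,t_{p+1}$ and delete nothing. The value changes by
\[
s_p(t_p)+s_{p+1}(t_{p+1})+(q-1)H_{\min\{m,2j\}}\geq0 .
\]
Since $m<2D\leq N$, the result is a list. It is optimal and longer, a contradiction.

\claim{2}{$\Phi\leq T\Phi+\big(a-(b-a)q^j(D-j)^+\big)g$ almost everywhere.}
We have $s_i(n)=s_i(1)+T(s_i(n-1))$ and $s_i(0)=0$. Subtracting $1$ from every entry of a list and dropping the zeros gives another list. Since $T$ is positive, every list of length $m$ therefore has value at most $T\Phi+\sum_{i\leq m}s_i(1)$. Let $p:=\lfloor m/2\rfloor$. Using $f,g\geq0$ and $b-a=a(q-1)$,
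\[
\sum_{i\leq m}s_i(1)
\leq\Big(aw_{p+1}-(b-a)\sum_{l=1}^pw_l\Big)g
=\big(a-(b-a)q^j(p-j)^+\big)g.
\]
At each point, apply this to the list from Claim~1, for which $p\geq D$.

\medskip
Integrating Claim~2 and using $\int T\Phi\,d\mu\leq\int\Phi\,d\mu$ proves the theorem.
\end{proof}

Suppose that $T$ preserves integrals. Following Chacon~\cite{Chacon}, we call nonnegative functions $(f_n)_{n\geq0}$ \emph{admissible} iff $Tf_n\leq f_{n+1}$ for all $n$. We also require $\sup_n\int f_n\,d\mu<\infty$.

\begin{lemma}[Admissible sequences are orbits]\label{lem:delay}
There is a positive contraction $\tilde T$ on $L^1(\Omega\times\SetN)$ with the following property. For every admissible $(f_n)$ there is $\tilde f\geq0$ with $(\tilde T^n\tilde f)(\cdot,0)=f_n$ for all $n$ and $\int\tilde f=\sup_n\int f_n$.
\end{lemma}
\begin{proof}
Let $(\tilde Th)(\cdot,0):=T(h(\cdot,0))+h(\cdot,1)$, and $(\tilde Th)(\cdot,i):=h(\cdot,i+1)$ for $i\geq1$. Let $\tilde f(\cdot,0):=f_0$ and $\tilde f(\cdot,i):=f_i-Tf_{i-1}$. The first identity follows by induction and the second by telescoping.
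\end{proof}

\begin{theorem}[The exact tail bound]\label{thm:tail}
Let $m:=\lceil\kappa\rceil$. Taking the supremum over all $\Omega,\mu,T,f,g$,
\[
\sup P_g[D\geq k]=
\begin{cases}
1&\text{if }k<m,\\
\frac{\kappa}{m}\,(a/b)^{k-m}&\text{if }k\geq m.
\end{cases}
\]
In particular, $P_g[D\geq k]\leq e\,(a/b)^k$ for all $k$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:convex} with $j:=k-m$, followed by Markov's inequality. For the last statement note that $b/a=1+1/\kappa$. If $k<m$, then $k<\kappa$ and $(b/a)^k<e$. For $k\geq m$, the function $x\mapsto\frac xm(1+1/x)^m$ increases on $(m-1,m]$, so its value at $\kappa$ is at most $(1+1/m)^m<e$.

For the lower bound, let $T$ exchange the two points of $\{0,1\}$, equipped with counting measure. Given bounded nondecreasing positive sequences $(\alpha_i)$ and $(\beta_i)$ with $\alpha_1=1$, the sequences
\[
g_n(x):=\alpha_{\lfloor n/2\rfloor+1}\mathbf 1[x+n\text{ even}],\qquad
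f_n(x):=\beta_{\lfloor n/2\rfloor+1}\mathbf 1[x+n\text{ odd}]
\]
are admissible. In the system of Lemma~\ref{lem:delay}, the point $(0,0)$ has $P_{\tilde g}$-probability $1/\sup_i\alpha_i$. At this point the denominator and the numerator increase in turn, by $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$

Put $\alpha_i:=1$ and $\beta_i:=b$ for $i\leq m$. The ratio is $b$ after each of these $\beta_i$. For $1\leq i<m$ it is $bi/(i+1)\leq a$ after $\alpha_{i+1}$. Continuing both sequences as constants settles the case $k<m$.

For $k\geq m$ put $\alpha_{m+1}:=m/\kappa\geq1$. After this step the ratio is $bm/(m+m/\kappa)=a$, which completes downcrossing number $m$. Fix $0<a'<a$ and $b'>b$. Raise $\beta$ to $b'\alpha$, and hold both constant until the ratio exceeds $b$. Then multiply $\alpha$ by $b'/a'$, and hold both constant until the ratio is below $a$. After $k-m$ such rounds we have $k$ downcrossings, and we keep both sequences constant. Then $\sup_i\alpha_i=\frac m\kappa(b'/a')^{k-m}$. Let $a'\to a$ and $b'\to b$.
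\end{proof}

The same examples show that Theorem~\ref{thm:convex} is sharp for every $j$. Letting $\kappa\to\infty$ shows that $e$ is the best constant. So Ivanov's bound $(a/b)^k$ for Birkhoff averages does not extend to ratio averages, although its rate does.

\section{Oscillating Code Lengths}\label{sec:smb}

\begin{theorem}[The exact rate for code lengths]\label{thm:smb}
Let $0<a<b<M:=\ln|\Sigma|$ and $\rho:=(M-b)/(M-a)$. Let $U$ be the number of upcrossings of $[a,b]$ by $(I_n/n)_{n\geq1}$. There is a constant $C=C(a,b,M)$ such that for all $k\geq1$,
\[
\rho^k\leq\sup_PP[U\geq k]\leq\rho^{\,k-C\sqrt k},
\]
where the supremum is over all sources.
\end{theorem}

The idea of the upper bound is that a longer past can hardly make a block of data more surprising. The savings in code length are therefore nearly admissible.

\begin{proof}
We begin with the upper bound. Constants may depend on $a,b,M$, and by enlarging $C$ we may assume that $k$ is large. Extend $P$ to two-sided strings. Let $\ell:=k^3$, let $B_i:=\xi_{i\ell+1:(i+1)\ell}$, and let $S$ be the shift by $\ell$ symbols. For $j\geq0$ define
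\[
\iota_j:=-\ln P(B_0\mid B_{-j},\dots,B_{-1}),\qquad
\iota_j':=\min\{\ell M,\iota_0,\dots,\iota_j\},
\]
and put $\Delta:=\sup_j(\iota_j-\iota'_j)$. The chain rule gives $I_{n\ell}=\sum_{j<n}\iota_j\circ S^j$.

\claim{1}{$P[\Delta>t]\leq(\ell M+2)e^{1-t}$ for all $t>0$.}
Put $Z_{-1}:=e^{\ell M}$ and $Z_j:=e^{\iota_j}$. This is a supermartingale for the filtration that is trivial at time $-1$ and is generated by $B_{-j},\dots,B_0$ at time $j\geq0$. Indeed, $\E[Z_0]\leq|\Sigma|^\ell$. With $\mathcal G_j:=\sigma(B_{-j},\dots,B_{-1})$, we have on $\{B_0=w\}$
\[
\E[Z_{j+1}\mid\mathcal G_j,B_0]
=\frac{\E\big[\mathbf 1[B_0=w]/P(B_0=w\mid\mathcal G_{j+1})\bigm|\mathcal G_j\big]}{P(B_0=w\mid\mathcal G_j)}
\leq Z_j.
\]
Suppose that $\iota_j>\iota_j'+t$, and let $s:=\lceil\iota'_j\rceil$. Then $Z$ exceeds $e^{s-1+t}$ at or after the first time it is at most $e^s$. For each $s$ this has probability at most $e^{1-t}$, by Ville's inequality started at that stopping time. There are at most $\ell M+2$ possible values of $s$.

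\medskip
Call an upcrossing $(u,v)$ \emph{late} if $u\geq k^4$, and \emph{early} otherwise.

\claim{2}{For $k'\leq k$, the probability of $k'$ late upcrossings is at most $C\rho^{k'}$.}
Apply the maximal ergodic inequality to $(\Delta-k^2)^+$. By Claim~1,
\[
P[\Delta^*>2k^2]\leq(\ell M+2)e^{1-k^2}/k^2\leq\rho^k.
\]
The functions $f_j:=(M-\iota_j'/\ell)\circ S^j$ take values in $[0,M]$ and are admissible for $Th:=h\circ S$. Let $R_n:=\frac1n\sum_{j<n}f_j$. If $\Delta^*\leq2k^2$, then for all $n$,
\[
0\leq I_{n\ell}/(n\ell)-(M-R_n)\leq2/k.
\]
For $t\geq k^4$ put $n:=\lfloor t/\ell\rfloor\geq k$. From $I_{n\ell}\leq I_t\leq I_{(n+1)\ell}$ we get
\[
|I_t/t-(M-R_n)|\leq\eta:=(M+4)/k.
\]
So $k'$ late upcrossings give $k'$ downcrossings of $[M-b+\eta,M-a-\eta]$ by $R$. By Lemma~\ref{lem:delay} and Theorem~\ref{thm:tail}, with $g_n:=1$, these have probability at most $e\rho^{k'}(1+C/k)^{k'}$.

\claim{3}{With probability at least $1-\rho^k$ there are at most $C\sqrt k$ early upcrossings.}
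Fix $\theta>1$ with $c_0:=(M-a)-\theta(M-b)>0$. In a sequence of early upcrossings, at most $1+4\ln k/\ln\theta$ have $v>\theta u$. Each of the others satisfies
\[
I_v-I_u-M(v-u)\geq(M-a)u-(M-b)v\geq c_0u.
\]
If there are $s$ of these, their left sides sum to at least $c_0s^2/2$. On the other hand, $\E[e^{I_t-I_{t-1}-M}\mid\xi_{1:t-1}]\leq1$. So for any fixed $s$ disjoint time intervals, the exponential of this sum has expectation at most $1$. A union bound over the endpoints bounds the probability of $s$ such upcrossings by
\[
(\theta k^4)^{2s}e^{-c_0s^2/2}.
\]
This is at most $\rho^k$ for $s=\lceil C\sqrt k\rceil$. Claims~2 and~3 give the upper bound.

\medskip
For the lower bound we use concatenated-block sources~\cite{Shields}. Concatenate independent copies of a random block of fixed length, and start reading at a uniformly random position in the first block. The resulting source is ergodic, and its entropy rate is the entropy of the block divided by its length. Let $P$ be a source with entropy rate $h$, and let $w$ be a word of length $L$ drawn from $P$. We need two kinds of block. Convergence of sources means convergence of the probability of each word.
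\begin{enumerate}[(i)]
\item \emph{Repeating.} For $s>1$, extend $w$ periodically to length $\lceil sL\rceil$. As $L\to\infty$, the source tends to $P$ and its entropy rate tends to $h/s$.
\item \emph{Diluting.} For $0<\lambda<1$, extend $w$ by independent uniform symbols to length $\lceil L/\lambda\rceil$. As $L\to\infty$, the source tends to $\bar P:=\lambda P+(1-\lambda)\mathrm{Unif}$ and its entropy rate tends to $\lambda h+(1-\lambda)M$.
\end{enumerate}
In both cases the source converges because a window of fixed length meets a seam with probability $O(1/L)$.

Fix $0<a'<a$ and $b<b'<M$. Put $\lambda:=(M-b')/(M-a')$ and $\gamma:=\ln(1/\lambda)$. We choose times $u_1<v_1<u_2<\dots$ one by one. Say that a source \emph{succeeds with margin $y$} on $\xi$ iff its own code lengths satisfy $I_{u_i}<au_i-y$ and $I_{v_i}>bv_i$ at all times chosen so far. These are finitely many strict inequalities, so the success probability is lower semicontinuous in the source.

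Start with the uniform source, no times, and margin $k\gamma$. Each round begins with a source of entropy rate $h>b$ and has two steps.

First apply (i) with $s:=h/a'$ and large $L$. The entropy rate is now close to $a'$. By the Shannon--McMillan--Breiman theorem we can add a large time $u_i$. This step costs arbitrarily little success probability.

Then apply (ii). The code lengths of $\bar P$ satisfy
\[
\min\{I_n,Mn\}\leq\bar I_n\leq I_n+\gamma .
\]
So if $P$ succeeds with margin $y$ on $\xi$, then $\bar P$ succeeds with margin $y-\gamma$. Since $\bar P\geq\lambda P$, the success probability is multiplied by at least $\lambda$. For large $L$ the diluted source does almost as well, and its entropy rate is close to $\lambda a'+(1-\lambda)M=b'$. We can therefore add a large time $v_i$ at arbitrarily small cost.

After $k$ rounds the margin is $0$, and success implies $U\geq k$. Hence $\sup_PP[U\geq k]\geq\lambda^k$. Let $a'\to a$ and $b'\to b$.
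\end{proof}

\section{Oscillating Subadditive Processes}\label{sec:lower}

From now on an \emph{interval} of time is a real interval $I=[s,t]$ with integer endpoints $s<t$. We write $|I|:=t-s$ and $X(I):=X(s,t)$. Intervals \emph{overlap} iff their interiors meet.

Let $a<b\leq M$ and $K:=(M-a)/(b-a)$. The rate in Theorem~\ref{thm:smb} is $(1-1/K)^k$, and Ivanov's inequality gives the same rate for additive processes with $X(0,1)\leq M$. General subadditive processes oscillate more.

\begin{theorem}[A strongly oscillating process]\label{thm:lower}
Let $K\geq16$. For every $k$ there is a subadditive process with $X(0,1)\leq M$ and
\[
P[U^A(a,b)\geq k]\geq\frac18\exp\Big(-\frac{Ck}{K\ln K}\Big).
\]
\end{theorem}
\begin{proof}
The substitution $X(I)\mapsto a|I|+(M-a)X(I)$ reduces the problem to $a=0$, $b=1/K$, and $M=1$. We construct a periodic family $\mathcal H$ of intervals. We let $X(I)$ be the least length left uncovered by nonoverlapping members of $\mathcal H$ contained in $I$. This function is subadditive, and $0\leq X(I)\leq|I|$. A uniformly random integer shift modulo the period makes it a subadditive process.

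Let $L:=\lfloor K/8\rfloor\geq2$ and $m\geq1$. There are generations $g=0,\dots,m-1$, with units $\ell_g:=(4L^2)^g$. Period $j\in\mathbb Z$ of generation $g$ is $[4Lj\ell_g,4L(j+1)\ell_g]$. Its closed first quarter is its \emph{start zone}, and its last quarter is its \emph{buffer}. An interval $[x,u]$ is of generation $g$ iff, for some $j$, the point $x$ lies in the start zone of period $j$ and
\begin{equation}\label{eq:ends}
u=\big(4L(j+i)+2L+2it\big)\ell_g,\qquad i\geq1,\quad t\geq0,\quad 2i(t+1)\leq L,
\end{equation}
with integers $i,t$. So $u$ lies in the third quarter of period $j+i$. We put this interval into $\mathcal H$ iff it is contained in a start zone of every higher generation.

Call $x$ \emph{good} iff $\lfloor x/\ell_g\rfloor\bmod4L\leq L-2$ for all $g$. Since $4L\ell_g$ divides $\ell_{g+1}$, these conditions are independent. The good points thus have density $(\frac{L-1}{4L})^m\geq8^{-m}$.

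Fix a good $x$ and a generation $g$, and let $j$ be the period containing $x$ in its start zone. Take $u$ as in \eqref{eq:ends} and put $v:=u+i\ell_g$. Then $v$ also lies in the third quarter of period $j+i$, and
\begin{equation}\label{eq:short}
v-x\leq4L(i+1)\ell_g\leq\ell_{g+1}.
\end{equation}

\claim{1}{$X(x,u)=0$.}
Since $x$ is good, $[x,x+\ell_{g'}]$ lies in a start zone of generation $g'$ for every $g'>g$. By \eqref{eq:short}, $[x,u]\in\mathcal H$.

\claim{2}{$X(x,v)\geq i\ell_g$.}
Consider nonoverlapping members of $\mathcal H$ inside $[x,v]$. Members of higher generations are too long to occur. Members of lower generations lie in start zones of generation $g$, so they overlap neither a buffer of generation $g$ nor $[u,v]$. A member of generation $g$ that overlaps such a buffer contains it.

If one of the buffers of periods $j,\dots,j+i-1$ is uncovered, we are done, because its length is $L\ell_g\geq i\ell_g$. Otherwise let $J$ be the member that covers the buffer of period $j$. It starts in period $j$. It cannot end before period $j+i$, since the next buffer would then be uncovered. By \eqref{eq:ends} it ends at or before $u$. No member starts between its end and $v$, so $[u,v]$ is uncovered.

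\medskip
By the two claims and \eqref{eq:short}, the averages started at $x$ are $0$ at time $u-x$ and at least $1/(8L)\geq b$ at time $v-x$. These upcrossings follow one another in the lexicographic order of $(g,i,t)$. Each generation contributes
\[
\nu:=\sum_{1\leq i\leq L/2}\Big\lfloor\frac L{2i}\Big\rfloor\geq\frac{K\ln K}{C}
\]
of them. Choose $m:=\lceil k/\nu\rceil$.
\end{proof}

With one generation we get $\E[U^A(a,b)]\geq K\ln K/C$, whereas $\E[(X(0,1)-a)^+]/(b-a)\leq K$. So Doob's inequality fails for subadditive processes even with an arbitrary constant factor.

\section{Subadditive Upper Bounds}\label{sec:upper}

We now show that the construction is optimal up to constants. As in~\cite{JKRW}, we compare the averages with a dyadic process. The errors are controlled by the packing lemma below, which needs no additivity.

Fix a realization of $X$. A \emph{cell} is an interval $Q=[id,(i+1)d]$ with $d=2^j$ and $i,j\geq0$. Its \emph{window} is $Q^*:=[id,(i+3)d]$. Its \emph{points} are the integers $x$ with $id\leq x<(i+1)d$, and for these we write $Q_j(x):=Q$. \emph{Scale $j$} consists of the times $2^j\leq n<2^{j+1}$. For such $n$ we have $[x,x+n]\subseteq Q_j(x)^*$. Put
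\[
A_n(x):=X(x,x+n)/n,\qquad Y_j(x):=X(Q_j(x))/2^j.
\]
If $x$ is a uniformly random point of $[0,2^J]$, then $Y_J,Y_{J-1},\dots,Y_0$ is a submartingale, by subadditivity. Its last value is $X(x,x+1)$.

We will bound the oscillations of $(A_n(x))_{n<2^{J+1}}$ on average over such $x$. By stationarity, taking expectations and letting $J\to\infty$ then bounds the oscillations of $(A_n)_{n\geq1}$. We call this step \emph{transference}.

For a level $c\in\mathbb R$, the function $X_c(I):=X(I)-c|I|$ is subadditive. Let $\eps>0$.
\begin{itemize}
\item A cell $Q$ is \emph{$(c,\eps)$-mixed} iff $Q^*$ contains intervals $I^+$ and $I^-$ with $X_c(I^+)\geq\eps|Q|$ and $X_c(I^-)\leq-\eps|Q|$.
\item $\tau_{c,\eps}(Q)$ is the largest number of nonoverlapping intervals $I$ with $X_c(I)\geq\eps|Q|$ that lie in a single interval $I^-\subseteq Q^*$ with $X_c(I^-)\leq0$. It is $0$ if there are none.
\end{itemize}

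\begin{lemma}[Packing]\label{lem:packing}
Let $Q_0$ be a cell and let $W:=\sum_{[z,z+1]\subseteq Q_0^*}(X(z,z+1)-c)^+$. For every $k\geq1$, summing over cells,
\[
\sum_{\substack{Q\subseteq Q_0\\(c,\eps)\text{-mixed}}}|Q|\leq\frac{CW}\eps,
\qquad
\sum_{Q\subseteq Q_0}\min\{\tau_{c,\eps}(Q),k\}\,|Q|\leq\frac{CW\ln(2k)}{\eps}.
\]
\end{lemma}
\begin{proof}
For $h\geq0$ let
\[
\Psi(h):=\max_{\J}\sum_{I\in\J}(X_c(I)-h),
\]
where $\J$ ranges over families of nonoverlapping intervals in $Q_0^*$. For additive $X$ this is the upward truncated variation~\cite{Lochowski}. The function $\Psi$ is nonincreasing, and $0\leq\Psi\leq W$.

Call a window \emph{free} for $\J$ iff it contains no endpoint of a member of $\J$. A free window is either disjoint from all members or lies in the interior of one member $I$. In the second case we can \emph{cut out} a subinterval $I^-$ of the window, which replaces $I$ by the two remaining pieces. This adds one member and, by subadditivity, increases the sum of the $X_c$-values by at least $-X_c(I^-)$.

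For the first bound, fix a cell length $d$ and let $\J$ be optimal for $h:=\eps d/2$. The window of a mixed cell of length $d$ is not free, since otherwise adding $I^+$ or cutting out $I^-$ would gain at least $\eps d-h>0$. Each endpoint lies in at most four of these windows, so there are at most $8|\J|$ such cells. Moreover, $\Psi(h/2)\geq\Psi(h)+|\J|h/2$. The total length of these cells is therefore at most
\[
\frac{32}\eps\big(\Psi(\eps d/4)-\Psi(\eps d/2)\big).
\]
The sum over $d=1,2,4,\dots$ telescopes.

For the second bound we may assume that $k$ is a power of two. Write $\tau:=\tau_{c,\eps}$. Split the cells of length $d$ into four classes, each with pairwise disjoint windows, and fix one class. Take $\J$ optimal for the penalty $2k\eps d$, and evaluate it with the penalty $\eps d/4$. This gains at least $k\eps d|\J|$. At most $2|\J|$ windows of the class are not free, so the gain is at least $k\eps d/2$ for each of them.

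Next go through the free windows with $\tau(Q)\geq1$. Cut out $I^-$ if the window lies in a member, and then add the $\tau(Q)$ intervals inside $I^-$. This gains at least
\[
\tau(Q)\eps d-(\tau(Q)+1)\eps d/4\geq\tau(Q)\eps d/2,
\]
and the other free windows of the class remain free. Adding up the four classes,
\[
\sum_{|Q|=d}\min\{\tau(Q),k\}\,d\leq\frac8\eps\big(\Psi(\eps d/4)-\Psi(2k\eps d)\big).
\]
The sum of the right side over $d$ is at most $8(3+\log_2k)W/\eps$.
\end{proof}

\begin{theorem}[Upper bounds on upcrossings]\label{thm:upper}
Let $X$ be a subadditive process, let $a<b$ and $k\geq1$, and put $U:=U^A(a,b)$.
\begin{enumerate}[(a)]
\item $\displaystyle\E[\min\{U,k\}]\leq C\ln(2k)\,\frac{\E[(X(0,1)-a)^+]}{b-a}$.
\item If $X(0,1)\leq M$, where $M\geq b$, and $K:=(M-a)/(b-a)$, then
\[
P[U\geq k]\leq C\exp\Big(-\frac{k}{CK\ln(2K)}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
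Let $\eps:=(b-a)/6$ and $\tau:=\tau_{a,\eps}$. Call a cell \emph{bad} iff it is $(a+\eps,\eps)$-mixed or $(b-\eps,\eps)$-mixed. Fix $x$ and a longest sequence of upcrossings $(u_i,v_i)$ of $(A_n(x))_{n<2^{J+1}}$. Let $U(x)$ be its length.

\claim{1}{At most $2\tau(Q_j(x))+3$ of the endpoints lie in scale $j$.}
Let $u_p,\dots,u_{p+t}$ be the starting times in scale $j$. Then $X_a(x,x+u_{p+t})\leq0$, and for $p\leq i<p+t$,
\[
X_a(x+u_i,x+v_i)\geq X_a(x,x+v_i)-X_a(x,x+u_i)\geq(b-a)v_i\geq\eps2^j.
\]
Hence $t\leq\tau(Q_j(x))$. The number of finishing times in the scale exceeds the number of starting times by at most one.

\claim{2}{Put $w_Q:=2\tau(Q)+3\cdot\mathbf 1[Q\text{ bad}]$. Then}
\begin{equation}\label{eq:decomp}
U(x)\leq U^{Y(x)}(a+2\eps,b-2\eps)+\sum_{j\leq J}w_{Q_j(x)}.
\end{equation}
Suppose that $Q_j(x)$ is not bad. If scale $j$ contains some $u_i$, then $Y_j(x)<a+2\eps$. Otherwise $I^-:=[x,x+u_i]$ and $I^+:=Q_j(x)$ would make the cell $(a+\eps,\eps)$-mixed. Likewise, if scale $j$ contains some $v_i$, then $Y_j(x)>b-2\eps$. So the upcrossings with no endpoint in the scale of a bad cell give successive upcrossings of $Y_0(x),\dots,Y_J(x)$. Claim~1 bounds the number of the others.

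\medskip
For (a), note that \eqref{eq:decomp} stays true if $U(x)$ and $\tau$ are both truncated at $k$. Average over $x$. Apply Doob's inequality to the first term and Lemma~\ref{lem:packing} to the second. All levels involved are at least $a$, so transference gives (a).

For (b), the sequence $M-Y_J,\dots,M-Y_0$ is a nonnegative supermartingale. By Dubins' inequality, the first term of \eqref{eq:decomp} is at least $k/2$ for a fraction of points at most
\[
\Big(\frac{M-b+2\eps}{M-a-2\eps}\Big)^{k/2}\leq e^{-k/(6K)}.
\]
Since $X_a(I)\leq(M-a)|I|$, we have $\tau\leq18K$. Lemma~\ref{lem:packing} thus shows that every cell $Q_0$ satisfies
\[
\sum_{Q\subseteq Q_0}w_Q|Q|\leq\Lambda|Q_0|,\qquad\text{where }\Lambda:=CK\ln(2K).
\]
In particular, $w_Q\leq\Lambda$ for all $Q$.

We finish with the John--Nirenberg stopping argument. Descend from $Q_0$ towards a point $x$, adding up the weights, and stop when the sum first exceeds $2\Lambda$. The sum is then at most $3\Lambda$. By Markov's inequality, the stopping cells contain at most half of the points. Repeat this within the two halves of every stopping cell of length at least $2$. By induction, the second term of \eqref{eq:decomp} exceeds $3\Lambda i$ for a fraction of points at most $2^{-i}$. Transference gives (b).
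\end{proof}

Summing Theorem~\ref{thm:upper} over levels would bound the number of jumps with a logarithmic loss. This loss can be avoided, because many jumps within one scale make a cell mixed at many levels.

\begin{theorem}[Upper bound on jumps]\label{thm:jumps}
Let $X$ be a subadditive process and $f:=X(0,1)^+$. For $\Lambda>0$ let $E_\Lambda:=\{\inf_nA_n\geq0\text{ and }f^*\leq\Lambda\}$. Then for all $\eps>0$,
\[
\eps^2\,\E[N^A_\eps\mathbf 1_{E_\Lambda}]\leq C\,\E[\min\{f^2,\Lambda f\}].
\]
In particular, if $X\geq0$, then $\eps^2\,\E[N_\eps^A]\leq C\,\E[X(0,1)^2]$.
\end{theorem}
\begin{proof}
Let $\delta:=\eps/16$ and $\mathcal C:=\{\delta,2\delta,\dots\}\cap(0,2\Lambda]$. Consider a point $x$ such that $E_\Lambda$ holds for the process started at $x$. We omit $x$ from $A_n(x)$ and $Y_j(x)$. Then $0\leq A_n\leq\Lambda$. Let $\mu_j$ be the number of $c\in\mathcal C$ for which $Q_j(x)$ is $(c,\delta)$-mixed. Fix a longest sequence of $\eps$-jumps before time $2^{J+1}$.

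\claim{1}{The number $t$ of these jumps with both ends in scale $j$ is at most $2\mu_j$.}
Assume $t\geq1$ and put $d:=2^j$. Let $y$ and $y+\omega$ be the minimum and the maximum of $A_n$ in scale $j$. The cell is mixed at every level in $[y+\delta,y+\omega-\delta]$. Hence
\begin{equation}\label{eq:range}
\omega\leq(\mu_j+3)\delta.
\end{equation}
Since $\omega\geq16\delta$, this also shows $\mu_j\geq1$.

Consider the increments of $A$ between consecutive entries of the ordered list of the $2t$ endpoints. Their absolute values sum to at least $t\eps$, and their sum is at least $-\omega$. So the positive increments sum to at least $(t\eps-\omega)/2$. Keep those of size at least $\eps/8$, and let $\sigma$ be their sum. Then
\begin{equation}\label{eq:sigma}
\sigma\geq t\eps/4-\omega/2.
\end{equation}
A retained increment $\zeta=A_{n'}-A_n$ belongs to an interval $I=[x+n,x+n']$ with
\[
X(I)\geq n'A_{n'}-nA_n\geq y|I|+\zeta d.
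\]
These intervals are nonoverlapping and lie in $[x+d,x+2d]$. On $E_\Lambda$ their $X$-values sum to at most $2d\Lambda$, so $\sigma\leq2\Lambda$.

If $\sigma>0$, one of these intervals has $|I|\leq d\zeta/\sigma$. For every $c\in[y+\delta,y+\sigma/2]$ it satisfies $X_c(I)\geq\zeta d/2\geq\delta d$. The time of the minimum provides an interval with $X_c\leq-\delta d$. So the cell is mixed at all these levels, and they lie in $[\delta,2\Lambda]$. Therefore $\sigma\leq2(\mu_j+2)\delta$, which is also true if $\sigma=0$. With \eqref{eq:range} and \eqref{eq:sigma},
\[
4t\leq2(\mu_j+2)+(\mu_j+3)/2\leq8\mu_j.
\]

\claim{2}{The total number of jumps is at most}
\[
4\sum_{j\leq J}\mu_j+\sum_{c\in\mathcal C}\big(U^Y(c,c+\delta)+D^Y(c,c+\delta)\big).
\]
Claim~1 covers the jumps within one scale. Each scale with $\mu_j\geq1$ contains an endpoint of at most two other jumps. Every remaining jump joins two different scales with $\mu_j=0$.

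Let $\tilde Y_j$ be $Y_j$ clipped to $[0,\Lambda]$. If $\mu_j=0$, then $|A_n-\tilde Y_j|<3\delta$ throughout scale $j$. Otherwise some $c\in\mathcal C$ would lie between $A_n$ and $Y_j$ at distance at least $\delta$ from both, and the cell would be mixed. So the remaining jumps give successive $10\delta$-jumps of $\tilde Y$. Each of these is a crossing of $[c,c+\delta]$ by $Y$ for some $c\in\mathcal C$.

\medskip
Lemma~\ref{lem:packing}, Doob's inequality, and transference now give
\[
\E[N^A_\eps\mathbf 1_{E_\Lambda}]
\leq\frac C\delta\sum_{c\in\mathcal C}\E[(f-c)^+]
\leq\frac C{\delta^2}\,\E\Big[\int_0^{2\Lambda}(f-c)^+dc\Big].
\]
The integral is at most $\min\{f^2/2,2\Lambda f\}$. For the last statement let $\Lambda\to\infty$.
\end{proof}

\begin{corollary}[Variational Kingman theorem]\label{cor:variation}
Let $X$ be a subadditive process with $\E[X(0,1)^+]<\infty$, and let $r>2$. Then $V_r^A<\infty$ almost surely on $\{\inf_nA_n>-\infty\}$. If $X\geq0$, then for all $\Lambda>0$,
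\[
P[V_r^A>\Lambda]\leq C_r\,\E[X(0,1)]/\Lambda,
\]
where $C_r$ depends only on $r$.
\end{corollary}
\begin{proof}
On $E_\Lambda$ we have $(V_r^A)^r\leq\sum_{i\geq1}(2^{1-i}\Lambda)^rN^A_{2^{-i}\Lambda}$. Theorem~\ref{thm:jumps} gives
\[
\E[(V^A_r)^r\mathbf 1_{E_\Lambda}]\leq C_r\Lambda^{r-1}\E[f].
\]
The second statement follows from Markov's inequality and the maximal ergodic inequality. For the first, apply the displayed bound to $X(I)+l|I|$ for all positive integers $l$ and $\Lambda$.
\end{proof}

For example, consider products of a stationary sequence of invertible matrices with integrable $\ln^+\|\cdot\|$. The usual approximations to the top Lyapunov exponent have finite $r$-variation almost surely wherever that exponent is finite.

\section{Application to the MDL Principle}\label{sec:mdl}

Let $M:=\ln|\Sigma|$. We first consider the code length of the true source.

\begin{corollary}[Jumps of the code length]\label{cor:smb}
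For every source, the sequence $y_n:=I_n/n$ satisfies $\E[N^y_\eps]\leq CM^2/\eps^2$. Moreover, $V^y_r<\infty$ almost surely for every $r>2$.
\end{corollary}
\begin{proof}
Let $X(s,t)$ be the minimum of $\sum_i\big(-\ln P(w_i)+2\ln(|w_i|+1)\big)$ over all factorizations of $\xi_{s+1:t}$ into nonempty words $w_i$. This is a nonnegative subadditive process. From $\E[e^{I_1}]\leq e^M$ we get $\E[X(0,1)^2]\leq CM^2$.

Clearly $X(0,n)\leq I_n+2\ln(n+1)$. In the other direction,
\[
\E[e^{I_n-X(0,n)}]\leq\sum_{l\geq1}\ \sum_{n_1+\dots+n_l=n}\ \prod_i(n_i+1)^{-2}\leq1,
\]
because $\sum_{i\geq1}(i+1)^{-2}<1$ makes the middle expression a renewal probability. So $z_n:=y_n-A_n$ satisfies $\E[\sum_nz_n^2]\leq C$. Now use $N^y_\eps\leq N^A_{\eps/2}+C\eps^{-2}\sum_nz_n^2$ and $V_r^y\leq V_r^A+2(\sum_nz_n^2)^{1/2}$, together with Theorem~\ref{thm:jumps} and Corollary~\ref{cor:variation}.
\end{proof}

Now let $\mathcal M_1$ and $\mathcal M_2$ be classes of probability measures on infinite strings. We assume that each class contains the uniform measure and is closed under conditioning: if it contains $Q$ and $Q(w)>0$, then it contains $w'\mapsto Q(ww')/Q(w)$. Examples are the Markov chains of a given order and the hidden Markov models with a given number of states, with arbitrary initial distributions.

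Let $\pi_1,\pi_2$ be nonnegative subadditive penalties, such as a constant plus $\frac d2\ln(n+1)$ for a class with $d$ parameters. MDL selects the class with the smaller value of
\[
L_i(n):=-\ln\sup_{Q\in\mathcal M_i}Q(\xi_{1:n})+\pi_i(n).
\]
An \emph{$\eps$-decisive mind change} is an up- or downcrossing of $[-\eps,\eps]$ by $(L_1(n)-L_2(n))/n$.

\begin{corollary}[Decisive mind changes]\label{cor:mdl}
For every source, the expected number of $\eps$-decisive mind changes is at most
\[
C\big(M^2+\pi_1(1)^2+\pi_2(1)^2\big)/\eps^2.
\]
\end{corollary}
\begin{proof}
Put $X_i(s,t):=(t-s)M+\ln\sup_{Q\in\mathcal M_i}Q(\xi_{s+1:t})$. Closure under conditioning makes this process subadditive, and $0\leq X_i(s,t)\leq(t-s)M$. The deterministic processes $\pi_i(t-s)$ are also nonnegative and subadditive. The sequence $(L_1(n)-L_2(n))/n$ is a signed sum of the averages of these four processes. Each decisive mind change is therefore an $\eps/2$-jump of one of the four averages. Apply Theorem~\ref{thm:jumps}.
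\end{proof}

\section{Conclusion}

The three ergodic theorems depart from the martingale bounds in different ways. Ratio averages keep Dubins' rate and lose a factor below $e$, which Theorem~\ref{thm:tail} gives exactly. Code lengths keep the rate that Dubins' inequality predicts for their distance from $\ln|\Sigma|$ (Theorem~\ref{thm:smb}). Subadditive averages lose a logarithm in the rate (Theorems~\ref{thm:lower} and~\ref{thm:upper}), yet they obey the same order of jump bound as martingales (Theorem~\ref{thm:jumps}). For MDL, this bounds decisive mind changes without any mixing assumption on the source (Corollary~\ref{cor:mdl}).

We have not determined the leading constant in the subadditive rate. We also do not know whether the term $C\sqrt k$ in Theorem~\ref{thm:smb} can be replaced by a constant.

\appendix
\section{Notation}
\begin{itemize}
\item $x^+:=\max\{x,0\}$, $\SetN:=\{0,1,\dots\}$, and $\mathbf 1$ denotes an indicator.
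\item $\xi_{s:t}$ is the word $\xi_s\ldots\xi_t$, and $|w|$ is the length of the word $w$.
\item $R_n$ is a ratio average, $I_n$ a code length, and $A_n$ a subadditive average.
\item $U$, $D$, and $N_\eps$ count upcrossings, downcrossings, and $\eps$-jumps; $V_r$ is the $r$-variation.
\item $\kappa=a/(b-a)$, $K=(M-a)/(b-a)$, and $\rho=1-1/K$.
\end{itemize}

\end{document}
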